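# Competitive Exclusion Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that keeps retraining on its own users also selects them, because groups that receive better predictions grow faster. Saig and Rosenfeld showed that when every deployed classifier is exactly optimal, only single-group populations are stable. We prove a global exclusion theorem for learners that see finitely many examples. Suppose the expected excess error $\varepsilon$ is below an explicit gap $\gamma$ between the groups. Then replicator dynamics converge almost surely to a single group from every initial state, with no continuity assumption. For empirical risk minimization in VC dimension $d$, a sample of size $n=O(d/\gamma^2)$ suffices, and this order is necessary. On generic instances with step size $\eta$, one group dominates after $\log(1/\varepsilon)\exp(O(n\varepsilon/\eta))$ rounds in expectation, and the order of the exponent is optimal. We also characterize exclusion for arbitrary finite-sample learners, and prove a time-average version for general positively correlated dynamics.

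## 1 Introduction

Prediction services are trained on their users, and users come and go according to how well they are served. Over many rounds of retraining, this loop can decide which groups remain on a platform.

Saig and Rosenfeld [1] model the loop as a population game in which a group's fitness is its expected accuracy. Their main theorem treats the *oracle* learner, which exactly minimizes the population error. It assumes continuous fitness functions and distinct oracle classifiers for distinct groups. It concludes that accuracy never decreases, that stable equilibria exist, and that each of them consists of one group.

This leaves two questions. First, the theorem classifies equilibria, but does not say that a given population reaches a stable one. Second, it does not cover estimation error, and the examples in [1] show that imperfect learning can stabilize coexistence. One might therefore suspect that exclusion is an artifact of unlimited data.

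We show that exclusion holds with finite data, and in a stronger form. To do so, we follow the population as it responds to the classifiers actually deployed, rather than to their expected accuracy. This distinction is necessary: for the averaged dynamics, exclusion can fail with arbitrarily small excess error.

**Contributions.** Theorem 1 replaces the oracle by any sufficiently accurate finite-sample learner, and replaces local instability by almost sure convergence from every initial state. It also bounds the accuracy lost over the infinite horizon and the lifetime of coexistence. Theorem 2 treats general dynamics. Theorem 3 gives a criterion for exclusion that depends only on training runs on single groups. Theorems 4 and 5 show that the sample size and the lifetime exponent in Theorem 1 have optimal order.

### 1.1 Related Work

**Retraining and participation.** Hashimoto et al. [2] show that repeated loss minimization can destabilize balanced populations, and Dean et al. [3] study stable equilibria with several learners. The closest work is [1], where sampling noise in the dynamics is examined by simulation. We take from it the model, the convexity of the oracle value, and the idea of training at a reflected state. Shi et al. [4] recently proved that a vertex with a positive invasion margin stays locally stable under approximate fitting. Their global guarantee requires a floor on the training weight of the best action. We impose no such floor.

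**Stochastic ecology and games.** Hening and Nguyen [5] and Benaïm and Schreiber [6] derive almost sure extinction from negative invasion rates and an accessibility hypothesis. Our local supermartingale follows theirs, but we need no accessibility hypothesis. Cauvin et al. [7] show that under nondegenerate Brownian payoff noise, regularized learning repeatedly approaches pure strategies and can converge only to pure Nash equilibria. Our noise is produced by the learner, and it may be biased and degenerate.

**Optimization.** Our accuracy bound starts from the multiplicative-weights potential [8]. Our lifetime bound uses a Bregman–Moreau envelope, as in Zhang and He [9], and adds to it a step-size multiple of the objective, as in Fatkhullin and He [10]. Proposition 1 adapts standard arguments on generic nondegeneracy under linear perturbations (cf. [11]).

## 2 Setting

**Population structure.** There are $K\ge2$ groups with data distributions $D_1,\dots,D_K$. A state $p$ in the simplex $\Delta$ determines the mixture $D_p=\sum_kp_kD_k$. We write $\mathbf e_k$ for the vertices, $\Delta_T$ for the face spanned by $T\subseteq[K]$, and $p(T)=\sum_{k\in T}p_k$.

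A classifier $h$ in the class $\mathcal H$ gives group $k$ the fitness $a_k(h)=\mathrm{acc}_k(h)-b_k$. The offsets $b\in[0,1]^K$ represent outside options as in [1], and $b=0$ gives plain accuracy. Let $\mathcal C\subseteq[-1,1]^K$ be the closed convex hull of the vectors $a(h)$. The *oracle value* and the *excess error* are
$$f(p)=\max_{a\in\mathcal C}p\cdot a,\qquad \xi(p,a)=f(p)-p\cdot a\in[0,1].$$
The function $f$ is convex and $1$-Lipschitz in $\ell_1$. It need not be differentiable.

**Learners.** An *$n$-sample learner* is a measurable, possibly randomized map from $n$ examples to $\mathcal H$. It may see which group each example came from. Let $\mathbb E_p$ denote expectation when it is trained on $D_p^n$. Its evolutionary prediction game [1] is $F(p)=\mathbb E_p[a(h)]$. The learner is *$\varepsilon$-accurate* if $\mathbb E_p[\xi(p,a(h))]\le\varepsilon$ for every $p$.

For a binary class of VC dimension $d\ge1$, empirical risk minimization (ERM) satisfies
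$$\mathbb E_p[\xi]\le C_0\sqrt{d/n},\qquad \mathbb P_p\big[\xi>C_0\sqrt{d/n}+x\big]\le e^{-nx^2/2}\quad(x>0).\tag{1}$$
Here $C_0$ is universal, and the usual measurability conditions are assumed [12, Section 3].

**Dynamics.** In round $t$ the learner receives a fresh sample from $D_{p^t}$ and deploys a classifier with fitness vector $a^t$. Unless stated otherwise, the population follows the multiplicative-weights form of the replicator dynamics:
$$p_k^{t+1}=\frac{p_k^t\,e^{\eta a_k^t}}{\sum_jp_j^t\,e^{\eta a_j^t}},\qquad \eta\in(0,1].\tag{2}$$
The population is a continuum, so training is the only source of randomness.

**Outcomes.** Group $k$ *survives* if $\limsup_tp_k^t>0$. The *time to dominance* is $\tau_\delta=\inf\{t:\max_kp_k^t\ge1-\delta\}$. A vertex $\mathbf e_i$ is a Nash equilibrium if $F_j(\mathbf e_i)\le F_i(\mathbf e_i)$ for all $j\ne i$. It is *strict* if all these inequalities are strict.

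## 3 Competitive Exclusion Under Finite-Sample Learners

The error that exclusion can tolerate is set by the following quantity.

**Definition 1 (Competition gap).**
$$\gamma=\min_{i\ne j}\Big[\max\{f(\mathbf e_i),f(\mathbf e_j)\}-f\big(\tfrac{\mathbf e_i+\mathbf e_j}{2}\big)\Big]\ \ge 0.$$

If a bracket vanishes, any oracle classifier for the midpoint is optimal for both groups. So the assumption in [1] that no two groups share an oracle classifier implies $\gamma>0$.

The lifetime bound uses one further condition. With $\|\cdot\|$ the Euclidean norm, put $\omega_q(p)=\|p-q\|^2+p([K]\setminus\operatorname{supp}q)$.

**Definition 2 (Regular instance).** An instance is *regular* if there is $\mu>0$ such that every face $\Delta_T$ contains a point $q_T$ with
$$f(p)\ge f(q_T)+\mu\,\omega_{q_T}(p)\qquad\text{for all }p\in\Delta_T.$$

**Proposition 1.** *For any hypothesis class and any group distributions, the instance is regular for Lebesgue-almost every $b$.*

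We can now state the main result.

**Theorem 1.** *Consider any $\varepsilon$-accurate $n$-sample learner with $0<\varepsilon<\gamma$. For every $\eta\in(0,1]$ and every initial state $p^0$ of full support:*

1. **Accuracy:** *For a universal constant $C$,*
$$\mathbb E\big[\inf_{t\ge0}f(p^t)\big]\ge f(p^0)-C\varepsilon\big(2^K+\log(1/\varepsilon)\big).$$
2. **Stability:** *The game $F$ has a strict Nash equilibrium. Each strict Nash equilibrium is the limit of $p^t$ with positive probability.*
3. **Competitive exclusion:** *Almost surely, $p^t$ converges to a vertex $\mathbf e_\kappa$. This vertex is a Nash equilibrium, and $t^{-1}\log p_j^t\to\eta\,(F_j(\mathbf e_\kappa)-F_\kappa(\mathbf e_\kappa))$ for every $j$.*
4. **Lifetime of coexistence:** *If the instance is regular and $\delta\in(0,\frac12)$, there are $C,\varepsilon_0>0$, depending only on $\mathcal C$ and $\delta$, such that*
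$$\mathbb E[\tau_\delta]\le\log(1/\varepsilon)\,\exp(Cn\varepsilon/\eta)\qquad\text{whenever }1/n\le\varepsilon\le\varepsilon_0.$$

By (1), the theorem applies to ERM as soon as $n>C_0^2d/\gamma^2$. Items 2 and 3 use the error bound only at the $K$ vertices.

**Proof sketch.** A finite sample sometimes comes entirely from one group. An accurate learner then favors that group over every group with no larger oracle value. A long enough run of such samples can make this advantage permanent, and a zero–one law gives exclusion.

For accuracy, errors can accumulate in the long run only near the minimum values of $f$ on faces, and there are fewer than $2^K$ such values.

For the lifetime, a Lyapunov function shows that the population can stall only within $O(\sqrt\varepsilon)$ of a face minimizer. There, with probability $e^{-O(n\varepsilon)}$, the sample resembles one from a slightly more distant state, and the learner pushes the population outward. About $1/\eta$ such rounds suffice to escape. Full proofs are in Appendix A.

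**Extensions.** The oracle theorem also covers dynamics in which an absent group can reappear. A rare bad sample may then revive a group, so we bound the fraction of time spent in mixed states. Let $p^{t+1}=\Phi(p^t,a^t)$, where $\Phi:\Delta\times\mathcal C\to\Delta$ is continuous and satisfies:

- **(D1)** $(\Phi(p,a)-p)\cdot a>0$ whenever $\Phi(p,a)\neq p$.
- **(D2)** $\Phi(p,a)=p$ only if $a$ is constant on $\operatorname{supp}p$.
- **(D3)** $\Phi_j(p,a)=0$ whenever $a_j<\min_{k\in\operatorname{supp}p}a_k$.

The first two are discrete-time forms of the assumptions in [1]. The third says that nobody joins an absent group that does worse than all present groups. Small Euler steps of the replicator, Smith and Brown–von Neumann–Nash dynamics [13] satisfy all three.

**Theorem 2.** *Assume (D1)–(D3), and that $f$ has a unique minimizer on each face, as it does in every regular instance. Let the learner be ERM over a binary class of finite VC dimension. For each $\delta>0$ there is $c>0$ such that, for all large $n$ and every initial state,*
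$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb P\big[\max_kp_k^t<1-\delta\big]\le e^{-cn}.$$

**Interpretation.** Finite data has two effects. Its bias can make a mixed state attracting, and its randomness eventually removes the population from that state. For an accurate learner the second effect always prevails. How long this takes is controlled by $n\varepsilon$, which bounds the expected number of avoidable mistakes on a test set as large as the training set.

## 4 When Coexistence Survives

### 4.1 An Invasion Criterion

We now drop every accuracy assumption. We also allow any update $p_k^{t+1}\propto p_k^t\exp(\rho_k(a^t))$ with $\rho$ bounded and measurable. Define
$$\lambda_{ij}=\mathbb E_{\mathbf e_i}[\rho_j(a(h))-\rho_i(a(h))].$$
Under (2), this equals $\eta(F_j(\mathbf e_i)-F_i(\mathbf e_i))$. For $j\ne i$, say that $j$ *invades* $i$ if $\lambda_{ij}\ge0$.

**Theorem 3.** *Consider any $n$-sample learner and any initial state, and discard the groups that are initially absent.*

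1. **Survivors:** *Almost surely, if at least two groups survive, then each survivor is invaded by another survivor.*
2. **Limits:** *Almost surely on the event $p^t\to\mathbf e_i$, we have $t^{-1}\log p_j^t\to\lambda_{ij}\le0$ for all $j$.*
3. **Reachability:** *If no group invades $i$, then $p^t\to\mathbf e_i$ with positive probability.*

*In particular, if the invasion relation has no directed cycle, then exactly one group survives almost surely from every state in $\Delta$. If $\lambda_{ij}\neq0$ for all $i\ne j$, the converse also holds.*

For two groups, a single strict vertex equilibrium therefore forces exclusion, however stable an interior equilibrium of $F$ may be.

The criterion also shows that the threshold $\gamma$ in Theorem 1 cannot be raised. Take two groups with disjoint supports and four classifiers with accuracy vectors $(1,0)$, $(0,1)$ and $(\frac34\pm x,\frac34\mp x)$, where $0<x\le\frac14$. Then $\gamma=\frac14$. Output $(\frac34-x,\frac34+x)$ if the whole sample comes from the first group, and $(\frac34+x,\frac34-x)$ otherwise. This learner is $(\gamma+x)$-accurate, and under (2) both invasion rates are positive.

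### 4.2 Coexistence From Too Little Data

The finite-data example in [1] has an unstable mixed equilibrium. Below the sample size in Theorem 1, exact minimization of the empirical 0-1 loss can sustain coexistence forever.

**Theorem 4.** *There is a universal $C$ with the following property. For all $d\ge1$ and $n\ge Cd$, there is a two-group instance with $b=0$, VC dimension $2d+1$ and $\gamma=\frac1{64}\sqrt{d/n}$ such that, under ERM with any tie-breaking:*

1. *Both groups survive almost surely from every interior state.*
2. *The game $F$ has a mixed equilibrium that is asymptotically stable under the replicator equation.*

### 4.3 Prolonging Coexistence

A learner designed for a given instance can postpone dominance for essentially as long as Theorem 1 allows.

**Theorem 5.** *Suppose the instance is regular and has oracle classifiers $h_p$ for which $p\mapsto a(h_p)$ is Lipschitz. Let $q=q_T$ be a face minimizer other than a vertex, and let $0<\delta<1-\max_kq_k$. There are $c,C,\varepsilon_0>0$ such that, whenever $C/n\le\varepsilon\le\varepsilon_0$, some $\varepsilon$-accurate $n$-sample learner satisfies:*

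1. **Sampled dynamics:** *From $p^0=q$, we have $\mathbb E[\tau_\delta]\ge\exp(cn\varepsilon/\eta)$ for all $\eta\in(0,1]$.*
2. **Averaged dynamics:** *The flow $\dot p_k=p_k(F_k(p)-p\cdot F(p))$ has a forward-invariant neighborhood of $q$ in $\Delta_{\operatorname{supp}q}$, of diameter $O(\sqrt\varepsilon)$.*

For an example, let the two groups have labels $+1$ and $-1$ and densities $2(1-x)$ and $2x$ on $[0,1]$. Threshold classifiers give $a(h_p)=(1-p_2^2,\,1-p_1^2)$ and $f(p)=1-p_1p_2$. The hypotheses hold with $q=(\frac12,\frac12)$.

## 5 Discussion

Competitive exclusion does not depend on an oracle. It appears once the learner is accurate enough to resolve the gap between groups, and a stable mixed equilibrium of the averaged game then describes only a transient. A platform that wants lasting diversity under these dynamics must either sacrifice accuracy on some single-group population or use information beyond its current sample.

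Our results assume fresh samples of fixed size. Growing samples and pooled historical data remain open. So do the exact lifetime exponent for ERM itself and the best dependence on $K$ in the accuracy bound.

## A Deferred Proofs

### A.1 Preliminaries

Let $\mathcal F_t$ be the history before the sample of round $t$, and let $\xi_t=\xi(p^t,a^t)$. Write $\operatorname{Var}_p(a)$ for the variance of $a_k$ when $k\sim p$. Let $Q$ be the set of points that minimize $f$ on some face. Constants $c,C$ may change between occurrences, but never depend on $n$, $\varepsilon$, $\eta$ or the learner.

We use the standard inequalities $\frac12\|p-q\|_1^2\le\mathrm{KL}(q\|p)\le\chi^2(q\|p)$ and four elementary facts.

**(P1) Equalizers.** Suppose $u\in\mathcal C$ is optimal at $q$, meaning $\xi(q,u)=0$, and is constant on $T\supseteq\operatorname{supp}q$. Then $q$ minimizes $f$ on $\Delta_T$, since $f(p)\ge p\cdot u=f(q)$ there.

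**(P2) Tilting.** Let $a\in[-1,1]^K$, $|s|\le1$ and $p^{[s]}_k\propto p_ke^{sa_k}$. Then $e^{-2}p\le p^{[s]}\le e^2p$. The function $s\mapsto\log\sum_kp_ke^{sa_k}$ has first derivative $p^{[s]}\cdot a$ and second derivative $\operatorname{Var}_{p^{[s]}}(a)$. Also, $r\le Cp$ implies $\operatorname{Var}_r\le C\operatorname{Var}_p$.

**(P3) Change of measure.** Suppose an event concerning the learner's output has probability at least $\frac12$ at $\tilde p$. Then it has probability at least $\frac14\exp(-n\chi^2(\tilde p\|p))$ at $p$. This follows from Cauchy–Schwarz, because the likelihood ratio of the group-tagged samples has second moment $(1+\chi^2(\tilde p\|p))^n$.

**(P4) Stages.** Suppose stage $s$ of an experiment succeeds with conditional probability at least $e^{-c_s}$, where the *cost* $c_s\ge0$ is determined by the past. Suppose that, up to and including the first failure, the number of stages is bounded and the total cost is at most $\Gamma$. Then all stages succeed with probability at least $e^{-\Gamma}$. Indeed, $\mathbf 1\{\text{stages }1,\dots,s\text{ succeed}\}\,e^{c_1+\dots+c_s}$ is a submartingale that starts at $1$ and is bounded by $e^\Gamma$.

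### A.2 Exclusion and Stability

**Proof of Theorem 3.** Fix $i$. Let $O$ be the set of groups that invade $i$, and let $J$ consist of the remaining groups other than $i$. We show that, almost surely,
$$i\text{ survives and }p^t(O)\to0\quad\Longrightarrow\quad p^t\to\mathbf e_i.\tag{3}$$
This gives item 1. The claim is trivial if $J$ is empty, so assume otherwise.

Let $B$ bound all $|\rho_j-\rho_i|$. Since $\lambda_{ij}<0$ on $J$, there are $\theta>0$ and $r<1$ with $\mathbb E_{\mathbf e_i}[e^{\theta(\rho_j-\rho_i)}]\le r$ for all $j\in J$. Put $V(p)=\sum_{j\in J}(p_j/p_i)^\theta$. With probability $(p_i^t)^n$ the whole sample comes from group $i$, and it is then distributed as at $\mathbf e_i$. Hence
$$\mathbb E[V(p^{t+1})\mid\mathcal F_t]\le\big(r+n(1-p_i^t)e^{\theta B}\big)V(p^t).$$
Choose $\zeta>0$ with $r'=r+2n\zeta e^{\theta B}<1$, and then $v>0$ with $K(2v)^{1/\theta}\le\zeta$.

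*Starting with $V\le v$.* Let $\sigma$ be the first time that $V\ge2v$ or $p(O)\ge\zeta$. Before $\sigma$ we have $1-p_i^t\le2\zeta$. So $(r')^{-(t\wedge\sigma)}V(p^{t\wedge\sigma})$ is a nonnegative supermartingale, and it stays below $2v$ with probability at least $\frac12$. On that event, either $p(O)$ reaches $\zeta$ or $V\to0$.

*Starting with $p_i\ge\delta$.* Choose $m$ with $r^mK\delta^{-\theta}\le v/2$. If the next $m$ samples were drawn from $D_i$, Markov's inequality would give $V(p^m)\le v$ with probability at least $\frac12$. Along every path, $p_i^t\ge\delta e^{-Bm}$ for $t\le m$. Therefore, with probability at least
$$\pi(\delta)=\tfrac14(\delta e^{-Bm})^{nm},$$
either $p(O)$ later reaches $\zeta$ or $V\to0$. Taking $O=\emptyset$ proves item 3.

Let $E_N$ be the event that $p^t(O)<\zeta$ for all $t\ge N$ and $V\not\to0$. For $t\ge N$, we have $\mathbb P[E_N\mid\mathcal F_t]\le1-\pi(\delta)$ whenever $p_i^t\ge\delta$. By Lévy's zero–one law, these conditional probabilities tend to $1$ almost surely on $E_N$. Applying this to all rational $\delta>0$ gives $p_i^t\to0$ almost surely on $E_N$. A union over $N$ proves (3).

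For item 2, the increments of $\log(p_j^t/p_i^t)$ are bounded. Their conditional means lie within $2Bn(1-p_i^t)$ of $\lambda_{ij}$. The strong law for bounded martingale differences gives the limit, which is nonpositive because $p_j^t\le1$.

Finally, by item 1, any set of two or more survivors contains an invasion cycle. Conversely, given a cycle of positive rates, start from a state whose support is that cycle. Item 2 then rules out every vertex limit. ∎

**Proof of Theorem 1, items 2 and 3.** Let $j\neq i$ and $f(\mathbf e_i)\ge f(\mathbf e_j)$. Since $F(\mathbf e_i)\in\mathcal C$,
$$\tfrac12\big(F_i(\mathbf e_i)+F_j(\mathbf e_i)\big)\le f\big(\tfrac{\mathbf e_i+\mathbf e_j}2\big)\le f(\mathbf e_i)-\gamma\le F_i(\mathbf e_i)+\varepsilon-\gamma.$$
Thus $\lambda_{ij}\le-2\eta(\gamma-\varepsilon)<0$. An invader must therefore have a strictly larger oracle value. So the invasion relation is acyclic, and every maximizer of $f(\mathbf e_k)$ gives a strict Nash equilibrium. Now apply Theorem 3. ∎

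### A.3 Accuracy

**Proof of Theorem 1, item 1.** For $t\ge1$ put
$$\bar a^t=\frac1t\sum_{s<t}a^s\in\mathcal C,\qquad Y_t=\frac1{\eta t}\log\sum_kp_k^0e^{\eta t\bar a_k^t}.$$
Then $p_k^t=p_k^0\exp(\eta t(\bar a_k^t-Y_t))$. Since $\mathrm{KL}(p^t\|p^0)\ge0$, we get $f(p^t)\ge p^t\cdot\bar a^t\ge Y_t$. Jensen's inequality gives
$$(t+1)Y_{t+1}\ge tY_t+f(p^t)-\xi_t,\tag{4}$$
where $tY_t$ is read as $0$ at $t=0$.

*Early rounds.* Let $t_0=\lceil\varepsilon/\eta\rceil$ and $t_1=\lceil\log(3/\varepsilon)/(\eta\varepsilon)\rceil$, noting that $\varepsilon<\gamma\le1$. One round moves the state by at most $\eta$ in $\ell_1$. So $f(p^t)\ge f(p^0)-\varepsilon$ for $t<t_0$. By (4) and $f(p^t)\ge Y_t$, we have $Y_t\ge f(p^0)-U$ for $t_0\le t\le t_1$, where
$$U=\varepsilon+\frac1{t_0}\sum_{s<t_0}\xi_s+\sum_{t_0\le s<t_1}\frac{\xi_s}{s+1}.$$
Moreover, $\mathbb E[U]\le2\varepsilon+\varepsilon\log(t_1/t_0)\le C\varepsilon(1+\log(1/\varepsilon))$.

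*Late rounds.* Let $c_T=\min_{\Delta_T}f$, and let $I$ be the union of the intervals $[c_T-2\varepsilon,\,c_T+\varepsilon]$ over nonempty $T$. Suppose $t\ge t_1$ and $Y_t\notin I$, and take $T=\{k:\bar a_k^t\ge Y_t-\varepsilon\}$. Then $p^t(T^c)\le e^{-\eta t\varepsilon}\le\varepsilon/3$, so $T$ is nonempty.

Since $\bar a^t\in\mathcal C$, we have $c_T\ge Y_t-\varepsilon$. As $Y_t\notin I$, this forces $c_T>Y_t+2\varepsilon$. Hence $f(p^t)\ge c_T-2\varepsilon/3\ge Y_t+\varepsilon$.

It follows from (4) that, for all $t\ge t_1$,
$$Y_{t+1}\ge Y_t+(M_{t+1}-M_t)-\varepsilon\mathbf 1\{Y_t\in I\},\qquad M_t=\sum_{t_1\le s<t}\frac{\mathbb E[\xi_s\mid\mathcal F_s]-\xi_s}{s+1}.$$
Let $N=2\sup_t|M_t|$. Since $\mathbb E[\xi_s^2]\le\varepsilon$, Doob's inequality gives $\mathbb E[N]\le4\sqrt{\varepsilon/t_1}\le4\varepsilon$.

Fix $t\geq t_1$ and follow $Y$ from $t_1$ to $t$. It loses at most $N$ until it first visits one of the intervals. Skip to its last visit to that interval before $t$, which loses at most $3\varepsilon$. Continue to the next visit to $I$, or to time $t$, which loses at most $\varepsilon+N$. Repeating this uses each interval at most once. Therefore
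$$\inf_tf(p^t)\ge f(p^0)-U-N-2^K(4\varepsilon+N).$$
Taking expectations completes the proof. ∎

### A.4 Lifetime of Coexistence

Define the envelope $g$, its gap $G$, and the Lyapunov function $L$ by
$$g(p)=\max_{u\in\mathcal C}\Big(-\log\sum_kp_ke^{-u_k}\Big),\qquad G=f-g\in[0,2],\qquad L=g+202\,\eta f.$$
Given $p$, let $u$ attain the maximum, and put $r_k=p_ke^{g(p)-u_k}$. The probability vector $r$ is the gradient of the objective at $u$. First-order optimality over $\mathcal C$ therefore gives $f(r)=r\cdot u$. Direct computation and (P2) then yield
$$g(p)=f(r)+\mathrm{KL}(r\|p),\qquad G(p)\ge p\cdot u-g(p)=\mathrm{KL}(p\|r)\ge\tfrac12e^{-4}\operatorname{Var}_r(u).\tag{5}$$

**Lemma A.1.** *If update (2) with $a\in\mathcal C$ takes $p$ to $p'$, then $L(p')\ge L(p)+\eta\,(G(p)-203\,\xi(p,a))$.*

*Proof.* Use $u$ as a candidate in $g(p')$. Since $r\cdot a\le f(r)\le g(p)$, (P2) gives
$$g(p')-g(p)\ge\log\sum_kp_ke^{\eta a_k}-\log\sum_kr_ke^{\eta a_k}\ge\eta(G(p)-\xi)-\tfrac12e^4\eta^2\operatorname{Var}_p(a).$$
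Also $f(p')\ge p'\cdot a\ge f(p)-\xi+e^{-2}\eta\operatorname{Var}_p(a)$. Add $202\eta$ times this inequality and use $202>e^6/2$. ∎

For the rest of this subsection the instance is regular. Then $Q=\{q_T\}$ is finite, and each $q\in Q$ equals $q_S$ for $S=\operatorname{supp}q$.

**Lemma A.2.** *For all $p\in\Delta$ and all $q\in Q$ with support $S$,*
$$c\|p-q\|^2-Cp(S^c)\le g(p)-f(q)\le C\omega_q(p).\tag{6}$$
*Moreover, $\min_{q\in Q}\omega_q(p)\le CG(p)$.*

*Proof.* The Gibbs variational inequality gives $g(p)\le f(q)+\mathrm{KL}(q\|p)$. If $p_k\ge q_k/2$ on $S$, then $\chi^2(q\|p)\le C\omega_q(p)$. Otherwise $\omega_q(p)$ is bounded away from zero. This proves the upper bound.

For the lower bound, move the mass $r(S^c)$ to one group of $S$, obtaining $r'\in\Delta_S$. Then $\|r-r'\|_1\le2e^2p(S^c)$. By (5) and regularity,
$$g(p)\ge f(q)+\mu\|r'-q\|^2-\|r-r'\|_1+\tfrac12\|r-p\|^2.$$
The triangle inequality and $\|r-r'\|^2\le2\|r-r'\|_1$ give (6).

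Next we claim that, for any $r\in\Delta$ and any $u\in\mathcal C$ optimal at $r$,
$$\min_{q\in Q}\omega_q(r)\le C\operatorname{Var}_r(u).\tag{7}$$
If not, there are optimal pairs $(r^m,u^m)\to(q,u)$ for which (7) fails with $C=m$. Then $\operatorname{Var}_q(u)=0$, so $q\in Q$ by (P1). The numbers $w_m=\omega_q(r^m)$ are positive and tend to $0$, and $\operatorname{Var}_{r^m}(u^m)=o(w_m)$.

Let $S=\operatorname{supp}q$. Pass to a subsequence along which $r_j^m/w_m$ converges for each $j\notin S$. Let $T$ consist of $S$ and the indices with a positive limit. For $j\in T\setminus S$, the variance bound forces $u_j^m-r^m\cdot u^m\to0$. Thus $u$ is constant on $T$, and $q=q_T$.

Since $r^m(T^c)=o(w_m)$, regularity on $\Delta_T$ and Lipschitz continuity give $f(r^m)-f(q)\ge\mu w_m-o(w_m)$. But Cauchy–Schwarz gives
$$f(r^m)-f(q)\le(r^m-q)\cdot u^m\le\sqrt{\chi^2(q\|r^m)\operatorname{Var}_{r^m}(u^m)}=o(w_m).$$
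This contradiction proves (7).

Finally, take the pair $(r,u)$ associated with $p$. By (5), $\omega_q(p)\le2\|p-r\|^2+e^2\omega_q(r)\le4G(p)+e^2\omega_q(r)$. Combining (5) and (7) finishes the proof. ∎

**Lemma A.3 (Escape).** *For every $A>0$ there are $C,\varepsilon_0>0$ with the following property. Suppose $1/n\le\varepsilon\le\varepsilon_0$, the point $q\in Q$ is not a vertex, and $\omega_q(p^0)\le A\varepsilon$. Then, with probability at least $e^{-Cn\varepsilon/\eta}$, we have $g(p^t)\ge f(q)+A\varepsilon$ for some $t\le m=\lceil1/\eta\rceil$.*

*Proof.* Fix distinct $i,j$ in $S=\operatorname{supp}q$. For $t\le m$ we always have $p^t(S^c)\le e^4A\varepsilon$. Call a state *trapped* if it satisfies this bound and $g(p)<f(q)+A\varepsilon$. By (6), trapped states satisfy $\|p-q\|^2\le C\varepsilon$. So for small $\varepsilon$ they satisfy
$$\big|\log(p_i/p_j)-\log(q_i/q_j)\big|\le C'\sqrt\varepsilon.\tag{8}$$

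Choose $M$ with $\mu M>2C'$ and $\mu M^2\ge2$. Put $s=M\sqrt\varepsilon$ and $\tilde p=q+s(\mathbf e_i-\mathbf e_j)$, which lies in $\Delta_S$ for small $\varepsilon$. When trained at $\tilde p$, the learner has excess error at most $2\varepsilon$ with probability at least $\frac12$. In that case
$$s(a_i-a_j)=(\tilde p-q)\cdot a\ge f(\tilde p)-2\varepsilon-f(q)\ge2\mu s^2-2\varepsilon\ge\mu s^2.$$

Every trapped $p$ has $\chi^2(\tilde p\|p)\le C\varepsilon$. By (P3), the event $a_i-a_j\ge\mu s$ has probability at least $\frac14e^{-Cn\varepsilon}$ at $p$. So with probability at least $(\frac14e^{-Cn\varepsilon})^m$, it occurs in every round $t<m$ that starts at a trapped state.

On this event, $p^0,\dots,p^m$ cannot all be trapped. Otherwise $\log(p_i/p_j)$ would grow by at least $\eta m\mu s>2C'\sqrt\varepsilon$, contradicting (8). The stated probability follows from $m\le2/\eta$ and $n\varepsilon\ge1$. ∎

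**Proof of Theorem 1, item 4.** Attach to each state $p$ a point $q(p)\in Q$ minimizing $\omega_q(p)$, with ties broken in a fixed order. Put $\ell_q=(1+202\eta)f(q)$. By Lemma A.2, there is $C_1$ such that
$$\omega_{q(p)}(p)\le C_1G(p),\qquad|L(p)-\ell_{q(p)}|\le C_1G(p).\tag{9}$$
Set $R=812$ and $A=2C_1R$. Take $\varepsilon_0\le\delta/A$ small enough for Lemma A.3. From any state, run the following stages until one fails or a stage would begin with $\max_kp_k\ge1-\delta$.

- *Ordinary stage, if $G(p)>R\varepsilon$.* Run one round, which succeeds if $\xi\le G(p)/406$. By Markov's inequality this has probability at least $1-406\varepsilon/G(p)\ge e^{-R\varepsilon/G(p)}$. By Lemma A.1, success raises $L$ by at least $\eta G(p)/2$.
- *Escape stage, if $G(p)\le R\varepsilon$.* Here $q=q(p)$ is not a vertex, since otherwise (9) would give $\max_kp_k\ge1-\delta$. Run until $g\ge f(q)+A\varepsilon$, failing if this takes more than $\lceil1/\eta\rceil$ rounds. By Lemma A.3, the cost is $Cn\varepsilon/\eta$.

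An escape stage starts with $L\le\ell_q+A\varepsilon/2$. If successful, it ends with $L\ge(1+202\eta)g\ge\ell_q+A\varepsilon$. So every successful stage raises $L$, and each $q\in Q$ has at most one escape stage.

Now consider the ordinary stages with $q(p)=q$ and $2^jR\varepsilon<G(p)\le2^{j+1}R\varepsilon$, where $j\ge0$. By (9), their starting values of $L$ lie in an interval of length $C_12^{j+2}R\varepsilon$. Each success raises $L$ by at least $\eta2^{j-1}R\varepsilon$. So there are at most $1+8C_1/\eta$ such stages, and each costs at most $2^{-j}$.

Only $O(\log(1/\varepsilon))$ values of $j$ occur. The experiment therefore lasts at most $C\log(1/\varepsilon)/\eta$ rounds and has total cost at most $Cn\varepsilon/\eta$. By (P4), dominance is reached within that many rounds with probability at least $e^{-Cn\varepsilon/\eta}$, from every state. The Markov property gives
$$\mathbb E[\tau_\delta]\le C\eta^{-1}\log(1/\varepsilon)\,e^{Cn\varepsilon/\eta}.$$
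Since $n\varepsilon\ge1$, the factor $C/\eta$ can be absorbed into the exponential. ∎

### A.5 Generic Regularity

**Proof of Proposition 1.** Write $f_b(p)=f_0(p)-b\cdot p$ for $b\in\mathbb R^K$. The function $f_T^*(b)=-\min_{\Delta_T}f_b$ is convex and Lipschitz, and each minimizer is a subgradient of it.

Alexandrov's theorem states that a finite convex function on $\mathbb R^K$ has a second-order Taylor expansion almost everywhere. At such a point $b$, the minimizer $q$ is unique. Moreover, $f_T^*(b+z)\le f_T^*(b)+q\cdot z+C\|z\|^2$ for all $z$, where the Lipschitz bound handles large $z$. Hence, for $p\in\Delta_T$,
$$f_b(p)-f_b(q)\ge\sup_z\big[z\cdot(p-q)-C\|z\|^2\big]=\|p-q\|^2/(4C).\tag{10}$$
Discarding a null set, we may assume that every $f_T^*$ has such an expansion at $b+t\mathbf 1_J$, for all rational $t$ and all $J\subseteq[K]$.

For $\emptyset\ne S\subsetneq T$ and $J=T\setminus S$, consider those $b$ for which $f_T^*(b)=f_S^*(b)$ but $f_T^*(b+t\mathbf 1_J)>f_S^*(b)$ for all $t>0$. This Borel set meets each line in direction $\mathbf 1_J$ at most once, because $f_S^*$ is constant on such a line. It is therefore null, and we discard it too.

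For a remaining $b$, let $q$ minimize $f_b$ on $\Delta_T$, and let $S=\operatorname{supp}q$. If $S=T$, then (10) suffices. Otherwise, monotonicity in $t$ gives a rational $t>0$ with $f_T^*(b+t\mathbf 1_J)=f_S^*(b)$. So $q$ also minimizes $f_{b+t\mathbf 1_J}$ on $\Delta_T$. Applying (10) there gives $f_b(p)-f_b(q)\ge t\,p(J)+c\|p-q\|^2$, as required. ∎

### A.6 General Dynamics

**Proof of Theorem 2.** Distances in this proof are in $\ell_1$, and $Q$ is finite. For every $r>0$ there is $x(r)>0$ such that
$$\xi(p,a)\le x(r)\ \text{ and }\ \max\{\operatorname{dist}(p,Q),\|\Phi(p,a)-p\|_1\}\ge r\quad\Longrightarrow\quad f(\Phi(p,a))\ge f(p)+x(r).\tag{11}$$
Indeed, $f(\Phi)\ge f(p)-\xi+(\Phi-p)\cdot a$. If no such $x(r)$ existed, a limit of counterexamples would have $\xi=0$ and $(\Phi-p)\cdot a\le0$. Then (D1), (D2) and (P1) would give $\Phi=p\in Q$, a contradiction.

Choose $r_0\in(0,\delta)$ so that distinct points of $Q$ are at least $3r_0$ apart. Call round $t$ *large* if $\operatorname{dist}(p^t,Q)\ge r_0$ or $\|p^{t+1}-p^t\|_1\ge r_0$.

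*Step 1: large rounds are rare.* Choose $r>0$ with $4r|Q|\le x(r_0)/2$. Call a round *faulty* if $\xi_t>\min\{x(r),x(r_0)\}$. By (1), there is $c_0>0$ such that this has probability at most $e^{-c_0n}$ for large $n$.

Let $\varphi(y)\in[0,2]$ be the Lebesgue measure of $[-1,y]\setminus\bigcup_{q\in Q}[f(q)-2r,f(q)+2r]$. In a non-faulty round, either $f$ increases or both states lie within $2r$ of one point of $Q$. So $\varphi\circ f$ does not decrease. If the round is also large, $\varphi\circ f$ increases by at least $x(r_0)/2$. The expected number of large rounds among the first $N$ is therefore at most $C(1+Ne^{-c_0n})$.

*Step 2: one push raises the oracle value.* Let $q\in Q$ have distinct $i,j$ in its support $S$, and put $\tilde p=q+s(\mathbf e_i-\mathbf e_j)$. We claim that for all small $s>0$, every $a$ optimal at $\tilde p$ satisfies $f(\Phi(q,a))>f(q)$.

Otherwise, take counterexamples with $s_m\to0$ and $a^m\to a$. The limit $a$ is optimal at $q$, and $\Phi(q,a)\cdot a\le f(q)$. By (D1) and (D2), $a$ equals $f(q)$ on $S$. Let $T=\{k:a_k\ge f(q)\}$. Then $q$ is the unique minimizer of $f$ on $\Delta_T$, and (D3) gives $\Phi(q,a^m)\in\Delta_T$ for large $m$. Also,
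$$s_m(a_i^m-a_j^m)\ge f\big(q+s_m(\mathbf e_i-\mathbf e_j)\big)-f(q)>0,$$
so $\Phi(q,a^m)\ne q$ by (D2). Hence $f(\Phi(q,a^m))>f(q)$, a contradiction.

*Step 3: mixed states lead to large rounds.* Start from a state with $\max_kp_k<1-\delta$. Unless the first round is large, this state is within $r_0$ of a non-vertex $q\in Q$. Every round before the first large one then starts within $r_0$ of this same $q$.

Fix $s$ as in Step 2 with $\chi^2(\tilde p\|q)<c_0/2$. By compactness, there is $w\in(0,r_0)$ such that $\|p-q\|_1<w$ and $\xi(\tilde p,a)\le w$ imply
$$f(\Phi(p,a))\ge f(q)+w,\qquad\chi^2(\tilde p\|p)\le c_0/2.$$
Until a large round occurs, require the following events:

- If the round starts at distance less than $w$ from $q$, require $\xi(\tilde p,a^t)\le w$. By (1) and (P3), this has probability at least $\frac14e^{-c_0n/2}$ for large $n$.
- Otherwise, require $\xi_t\le x(w)$. This has probability tending to $1$ uniformly in the state.

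By (11), each non-large round of the second kind raises $f$ by at least $x(w)$. After a round of the first kind, $f$ stays at least $f(q)+w$, so that kind occurs at most once. A large round must therefore occur within $m$ rounds, for some $m$ independent of $n$. By (P4), this happens with probability at least $\frac18e^{-c_0n/2}$ for large $n$. As $Q$ is finite, one $m$ works for all $q$.

Summing over starting times counts each large round at most $m$ times. With Step 1, this gives
$$\tfrac18e^{-c_0n/2}\sum_{t<N}\mathbb P\big[\max_kp_k^t<1-\delta\big]\le Cm\big(1+(N+m)e^{-c_0n}\big).$$
The theorem follows with $c=c_0/4$. ∎

### A.7 ERM With Too Little Data

**Construction.** Let $\theta=\sqrt{d/n}$ and $\sigma=\theta/32$. The feature space is a disjoint union $\{0\}\cup X_1\cup X_2$ with $|X_1|=|X_2|=d$, and $\mathcal H$ consists of all $\pm1$ labelings. Write $s_k(x)=D_k(x,+1)-D_k(x,-1)$. For group 1:

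- Each $x\in X_1$ has mass $1/(2d)$ and $s_1(x)=\theta/(2d)$.
- Each $x\in X_2$ has mass $\theta/(4d)$ and label $+1$.
- The point $0$ has the remaining mass and $s_1(0)=\sigma$.

Group 2 is obtained by exchanging $X_1$ with $X_2$ and $\sigma$ with $-\sigma$.

**Proof of Theorem 4.** We have $\mathrm{acc}_k(h)=\frac12+\frac12\sum_xh(x)s_k(x)$. So $f$ equals $\frac12+\frac{3\theta}8+\frac\sigma2$ at both vertices and $\frac12+\frac{3\theta}8$ at the midpoint. This gives $\gamma=\theta/64$. Moreover,
$$\mathrm{acc}_1(h)-\mathrm{acc}_2(h)=\frac\theta{8d}\Big(\sum_{x\in X_1}h(x)-\sum_{x\in X_2}h(x)\Big)+\sigma h(0).$$

ERM takes a majority vote at each point. Train it on $D_1$. The vote at $x\in X_1$ is a sum of $n$ independent variables in $\{-1,0,1\}$, each with mean $\theta/(2d)$ and variance $\frac1{2d}(1-\frac{\theta^2}{2d})$. By the Berry–Esseen theorem, it is negative with probability $\mathbb P[\mathcal N(0,1)<-1/\sqrt2]+O(\theta)$, uniformly in $d$. This exceeds $0.2$ for small $\theta$, so $\mathbb E[h(x)]\le0.6$.

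A point $x\in X_2$ is unseen with probability at most $e^{-1/(4\theta)}$. So $\mathbb E[h(x)]\ge0.9$ for small $\theta$. Hence
$$F_1(\mathbf e_1)-F_2(\mathbf e_1)\le-\frac{0.3\,\theta}8+\frac\theta{32}<0.$$
The same estimate holds with the groups exchanged. Both invasion rates are positive, so Theorem 3 rules out both vertex limits.

Finally, $F_1-F_2$ is a polynomial in $p_1$ that is positive at $0$ and negative at $1$. It has an isolated zero where it changes sign from positive to negative, and that zero is asymptotically stable. ∎

### A.8 Prolonging Coexistence

**Construction.** Let $S=\operatorname{supp}q$, and let $\Lambda\ge1$ be a Lipschitz constant of $F^*(p)=a(h_p)$. Set $s^2=\varepsilon/(16\Lambda)$ and $\beta=\min\{1,\mu/(2e^2\Lambda^2)\}$. Let $\hat p$ be the vector of group frequencies in the sample.

If $\hat p\in\Delta_S$ and $\|\hat p-q\|\le s$, output the oracle classifier for $q-\beta(\hat p-q)$. This point lies in $\Delta_S$ for small $\varepsilon$. Otherwise, output $h_{\hat p}$. This is a damped, local, sample-based version of the reflection in [1, Proposition 2].

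**Proof of Theorem 5.** Optimality at $p'$ gives
$$\xi(p,F^*(p'))\le(p-p')\cdot(F^*(p)-F^*(p'))\le\Lambda\|p-p'\|^2.$$
The learner uses a state within $\|\hat p-p\|+2s$ of $p$, and $\mathbb E\|\hat p-p\|^2\le1/n$. Its expected excess error is thus at most $2\Lambda/n+8\Lambda s^2$. This is at most $\varepsilon$ when $n\varepsilon\ge4\Lambda$.

For $v$ tangent to $\Delta_S$ and small $|t|$, we have $tv\cdot F^*(q+tv)\ge f(q+tv)-f(q)\ge0$. Letting $t\to0$ from both sides shows that $F^*(q)$ is constant on $S$.

Let $p=q+x\in\Delta_S$ with $\|x\|\le s/2$, and put $z=\hat p-p$. If the learner does not reflect, then $\|z\|\ge s/2\ge\|x\|$. So in both cases its fitness vector satisfies $\|a-F^*(q-\beta x)\|\le3\Lambda\|z\|$. Regularity gives $x\cdot F^*(q-\beta x)\le-\mu\beta\|x\|^2$. Consequently,
$$x\cdot a\le-\mu\beta\|x\|^2+3\Lambda\|x\|\|z\|,\qquad\operatorname{Var}_p(a)\le2\Lambda^2\beta^2\|x\|^2+18\Lambda^2\|z\|^2.\tag{12}$$

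Put $W=\mathrm{KL}(q\|p)$, so that $\frac12\|x\|^2\le W\le C\|x\|^2$ in this region. By (P2), (12) and the choice of $\beta$, its next value $W'$ satisfies
$$W'\le W+\eta\,x\cdot a+\tfrac12e^2\eta^2\operatorname{Var}_p(a)\le W-c_1\eta W+C_1\eta\|z\|^2.$$

Hoeffding's inequality gives $c_2>0$, depending only on $K$, with $\mathbb E[e^{c_2n\|z\|^2}]\le2$. For $\theta=c_2n/(C_1\eta)$, it follows that
$$\mathbb E[e^{\theta W'}]\le2e^{\theta W-c_1\eta\theta W}\le e^{\theta W}+2e^{1/(c_1\eta)}.$$
The last step separates the cases $c_1\eta\theta W\ge1$ and $c_1\eta\theta W<1$.

Let $\sigma$ be the first time that $\|p^t-q\|>s/2$. At that time $W\ge s^2/8$. If $\mathbb E[\sigma]<\infty$, summing the last inequality up to $t\wedge\sigma$ and applying Fatou's lemma gives
$$e^{\theta s^2/8}\le1+2e^{1/(c_1\eta)}\,\mathbb E[\sigma].$$
The exponent $\theta s^2/8$ is a positive constant times $n\varepsilon/\eta$. So $\mathbb E[\sigma]\ge e^{cn\varepsilon/\eta}$ once $n\varepsilon$ is large enough. For small $\varepsilon$ we have $\tau_\delta\ge\sigma$, which proves item 1.

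For the averaged flow, (12) gives
$$\dot W=x\cdot F(p)\le-\mu\beta\|x\|^2+3\Lambda\|x\|/\sqrt n.$$
On the level set $W=s^2/8$ we have $cs\le\|x\|\le s/2$. So $\dot W<0$ there once $n\varepsilon$ is large enough. The set $\{p\in\Delta_S:W\le s^2/8\}$ is therefore forward invariant, which proves item 2. ∎
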